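\documentclass[a4paper]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\e}{\mathbf e}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\sgn}{sgn}

\title[Threshold policies for stochastic matching]{Threshold policies for the stochastic matching model with Markov-modulated arrivals: a classification of the compatibility graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jean and Moyal showed that a threshold policy minimizes the discounted cost of the stochastic matching model on the `N-graph', for i.i.d.\ single arrivals and linear holding costs satisfying two inequalities. We determine all connected graphs on which a policy with state-dependent thresholds is optimal for every linear holding cost, every discount factor and every Markov-modulated process of bounded batch arrivals. They are the cycles, the complete bipartite graphs, and the paths whose end nodes may be replicated. Among non-bipartite graphs, and among graphs with no $4$-cycle, the same classification holds for i.i.d.\ single arrivals. The optimality of threshold policies extends to separable convex costs on paths and cycles and, under a cost condition, to paths and cycles with pendant nodes. For odd cycles with positive linear costs and stabilizable i.i.d.\ single arrivals, it also holds for the average cost.
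\end{abstract}

\maketitle

\section{Introduction}

This work concerns the exact optimal control of the general stochastic matching (GM) model of Mairesse and Moyal \cite{MM16}. In that model, the classes of items are the nodes of a compatibility graph $G=(V,E)$. Items arrive one at a time, with i.i.d.\ classes, and wait in a buffer. A controller may remove two items whose classes are adjacent, and pays a holding cost for those that remain. It can be profitable to decline a match, so as to keep an item available for a costlier future arrival. A \emph{threshold policy} does so in the simplest way: along each edge it keeps compatible pairs up to some level, which may depend on the rest of the state, and matches the excess.

On general graphs, the known results on holding costs are asymptotic; see Gurvich and Ward \cite{GW14}, Bu\v{s}i\'c and Meyn \cite{BM15} and, for the GM model in heavy traffic, the recent work of Nguyen, Bu\v{s}i\'c and Meyn \cite{NBM26}. Exact results are available on special bipartite graphs. For arrivals by pairs, Cadas, Bu\v{s}i\'c and Doncel \cite{CBD19} prove that a threshold policy is optimal on the `N-graph', which is the path $0-1-2-3$. In \cite{CDB22} they extend this to quasi-complete bipartite graphs, and show that costly pendant edges should be given priority. Hu and Zhou \cite{HZ18} study a two-sided model with rewards over a finite horizon. They obtain priority and match-down-to policies, in particular for two classes on each side and for complete bipartite graphs with additive rewards. The closest result to ours is that of Jean and Moyal \cite{JM24}: in the GM model on the `N-graph', for linear costs such that $c_2\le c_0$ and $c_1\le c_3$, the discounted cost is minimized by giving priority to the two end edges and applying thresholds to the middle one. That system cannot be stabilized, as its graph is bipartite.

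Here we find the graphs to which the optimality of threshold policies extends. We allow arbitrary non-negative linear costs and Markov-modulated arrivals of bounded batches. Theorem \ref{thm:main} states that a discount-optimal threshold policy always exists if and only if the connected graph $G$ is a cycle, or a path whose end nodes may be replicated. The second family contains the complete bipartite graphs. Among non-bipartite graphs, which are the only ones on which the GM model can be stable, and among graphs with no $4$-cycle, such as trees, this equivalence holds in the GM model itself. Theorem \ref{thm:pendant} treats convex costs on paths and cycles, with pendant nodes allowed under a cost condition. The theorem of \cite{JM24} is its special case of a single edge with two pendant nodes. Corollary \ref{cor:average} gives an average-optimal threshold policy for stabilizable GM models on odd cycles, with positive linear costs. We know of no earlier proof that threshold policies are exactly optimal for holding costs on a non-bipartite graph.

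The proofs in \cite{CBD19,JM24} propagate a list of inequalities through the Bellman operator. We compare whole trajectories instead: two policies are moved one step towards each other in their cumulative numbers of matches, and the sum of their costs does not increase. For static problems this rounding belongs to the theory of directed discrete midpoint convexity of Tamura and Tsurumi \cite[Theorems 3.8 and 4.6]{TT20}. It is useful here because it preserves both the non-anticipation and the irreversibility of matches, and does not require the graph to be bipartite.

Section \ref{sec:model} describes the model. Section \ref{sec:opt} sets up the optimization problem and states the results. The optimality of threshold policies is proved in Section \ref{sec:positive}, the converse in Section \ref{sec:negative}, and the average cost result in Section \ref{sec:average}.

\section{Preliminary}\label{sec:model}

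\subsection{Notation}
We write $\N=\{0,1,\dots\}$, $a^+=a\vee0$ and $a^-=(-a)^+$. The graph $G=(V,E)$ is finite, simple and connected, with at least one edge. The set of neighbors of $I\subset V$ is $E(I)$. The unit vectors of $\N^V$ are the $\e_i$, and those of $\N^E$ are the $\delta_\ell$. An edge $\ell=\{i,j\}$ is identified with $\e_i+\e_j$, and $Bm=\sum_\ell m_\ell\,\ell$ for $m\in\N^E$. We set $|\x|=\sum_i x_i$.

\begin{definition}
The graph $G$ is a \emph{bundled path} if $V$ can be partitioned into non-empty \emph{bundles} $U_0,\dots,U_d$, $d\ge1$, such that $U_1,\dots,U_{d-1}$ are singletons, and two nodes are adjacent exactly when they lie in consecutive bundles.
\end{definition}

All paths are bundled paths. The case $d=1$ gives the complete bipartite graphs. Figure \ref{fig} shows another example, along with two graphs used in Section \ref{sec:negative}.

\begin{figure}[h]
\centering
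\begin{tikzpicture}[scale=0.8]
\draw (0,0)--(1,0.7)--(2,0.7)--(3,0.7)--(4,0);
\draw (0,0.7)--(1,0.7)--(0,1.4); \draw (3,0.7)--(4,1.4);
\foreach \p in {(0,0),(0,0.7),(0,1.4),(1,0.7),(2,0.7),(3,0.7),(4,0),(4,1.4)} \fill \p circle (2pt);
\draw (7.7,1.4)--(6.5,1.4)--(6.5,0)--(7.7,0); \draw (6.5,0.7)--(7.7,0.7);
\fill (6.5,0.7) circle (2pt) node[left]{\small 0};
\fill (7.7,0.7) circle (2pt) node[right]{\small 1};
\fill (6.5,1.4) circle (2pt) node[left]{\small 2};
\fill (6.5,0) circle (2pt) node[left]{\small 3};
\fill (7.7,1.4) circle (2pt) node[right]{\small 4};
\fill (7.7,0) circle (2pt) node[right]{\small 5};
\draw (10,0.7)--(11,0.7)--(12,1.4)--(13,0.7)--(12,0)--(11,0.7);
\fill (10,0.7) circle (2pt) node[above]{\small 0};
\fill (11,0.7) circle (2pt) node[above]{\small 1};
\fill (12,1.4) circle (2pt) node[above]{\small 2};
\fill (13,0.7) circle (2pt) node[above]{\small 3};
\fill (12,0) circle (2pt) node[below]{\small 4};
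\end{tikzpicture}
\caption{A bundled path, the `E-graph' and the banner.}\label{fig}
\end{figure}

\subsection{The stochastic matching model}
At time $n\in\N$ the controller observes the buffer $X_n\in\N^V$ and an environment $S_n$, which takes values in a finite set $\mathcal S$. It chooses an \emph{action} $m(n)$ in
\[\mathbf M_{X_n},\qquad\text{where }\mathbf M_\x=\{m\in\N^E: Bm\le\x\}.\]
The coordinate $m_\ell$ is the number of matches made along $\ell$. Then
\[Y_n=X_n-Bm(n),\qquad X_{n+1}=Y_n+A_{n+1}.\]
Given the past, $(A_{n+1},S_{n+1})$ has a law $P(S_n,\cdot)$ with finite support in $\N^V\times\mathcal S$. We call any such kernel $P$ an \emph{arrival process}. The arrivals are \emph{standard} if $\mathcal S$ is a singleton and $A_n=\e_i$ with probability $\mu(i)$, for a probability measure $\mu$ of full support on $V$. Standard arrivals are those of the GM model.

A \emph{policy} chooses the actions on the basis of the observed history. A \emph{decision rule} is a map $(\x,s)\mapsto m(\x,s)\in\mathbf M_\x$, and is identified with the stationary policy that applies it at all times. We omit $s$ from the notation when it is fixed.

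\section{Optimization of the model}\label{sec:opt}

\subsection{Dynamic programming}

\begin{definition}
A \emph{convex cost} is a function $c(\y)=\sum_i\varphi_i(y_i)$, where each $\varphi_i:\N\to[0,\infty)$ is convex, vanishes at $0$ and grows at most polynomially. It is \emph{linear} if $\varphi_i(n)=c_in$ with $c_i\ge0$ for all $i$.
\end{definition}

For $\gamma\in(0,1)$, the \emph{value function} is
\[v(\x,s)=\inf_\pi\E^\pi_{\x,s}\sum_{n\ge0}\gamma^nc(Y_n)<\infty,\]
and a policy is \emph{optimal} if it attains this infimum for all $(\x,s)$. In \cite{JM24} the cost is charged on $X_n$. For linear costs this gives the same optimal policies, since $c(X_{n+1})=c(Y_n)+c(A_{n+1})$.

Let $\T g(\x)=\min_{m\in\mathbf M_\x}g(\x-Bm)$. The Bellman equation reads
\begin{equation}\label{eq:bellman}
v(\cdot,s)=\T f(\cdot,s),\qquad f(\y,s):=c(\y)+\gamma\,\E_s\,v(\y+A_1,S_1).
\end{equation}
An action is \emph{optimal} at $(\x,s)$ if it attains the minimum in \eqref{eq:bellman}. A decision rule is optimal if and only if it selects an optimal action in every state; see \cite[Section 6.10]{Put94}.

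\subsection{Threshold-type decision rules}

\begin{definition}
A decision rule is of \emph{threshold type} if for every edge $\ell=\{i,j\}$ there is a map $t_\ell$ with values in $\N\cup\{\infty\}$ such that, for all $(\x,s)$,
\[m_\ell(\x,s)=\bigl(x_i\wedge x_j-t_\ell(\x,s)\bigr)^+\quad\text{and}\quad t_\ell(\x+\ell,s)=t_\ell(\x,s).\]
It is \emph{persistent} if $m_\ell(\x,s)\ge1$ always implies $m_\ell(\x+\ell,s)\ge1$.
\end{definition}

Thus, as in \cite{JM24}, the threshold may depend on $x_i-x_j$ and on the other classes, but not on the number $x_i\wedge x_j$ of available pairs. Every line $\{\x+n\ell: n\in\Z\}\cap\N^V$ starts at a state where $m_\ell=0$. Hence a rule is of threshold type if and only if, for all $\ell$, $\x$ and $s$,
\begin{equation}\label{eq:T}
m_\ell(\x,s)+m_\ell(\x+\ell,s)\ge1\ \Longrightarrow\ m_\ell(\x+\ell,s)=m_\ell(\x,s)+1 .
\end{equation}
Persistence is a weaker property. It only asks that adding a compatible pair does not make the controller stop using the corresponding edge.

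\subsection{Main results}

\begin{theorem}\label{thm:main}
For a connected graph $G$, the following are equivalent.
\begin{enumerate}
\item[(i)] $G$ is a cycle or a bundled path.
\item[(ii)] For every arrival process, every linear cost and every $\gamma\in(0,1)$, there is an optimal decision rule of threshold type.
\item[(iii)] For every arrival process, every linear cost and every $\gamma\in(0,1)$, there is an optimal decision rule that is persistent.
\end{enumerate}
If $G$ is non-bipartite, or has no cycle of length $4$, the equivalence remains true when {\rm(ii)} and {\rm(iii)} are restricted to standard arrivals.
\end{theorem}

More graphs are covered when the pendant nodes are costly. Let $H=(U,L)$ be a cycle or a path with at least one edge, and let $U'\subset U$ be possibly empty. Form $G$ by attaching to each $i\in U'$ a new node $i'$ of degree one. Define $\z(\x)\in\Z^U$ by $z_i(\x)=x_i-x_{i'}$ for $i\in U'$, and $z_i(\x)=x_i$ otherwise.

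\begin{theorem}\label{thm:pendant}
On such a graph $G$, let $c$ be a convex cost satisfying
\begin{equation}\label{eq:heavy}
\varphi_j(n+1)-\varphi_j(n)\le\varphi_{i'}(1)\qquad\text{for all } i\in U',\ \{i,j\}\in L,\ n\in\N .
\end{equation}
For every arrival process and every $\gamma\in(0,1)$, there is an optimal decision rule of threshold type that makes $x_i\wedge x_{i'}$ matches on each edge $\{i,i'\}$, and whose numbers of matches on the edges of $H$ depend only on $(\z(\x),s)$.
\end{theorem}

\begin{remark}
If $U'=\emptyset$ then \eqref{eq:heavy} is void, so all convex costs are allowed on paths and cycles. Now let $H$ be the edge $\{1,2\}$, with $1'=0$ and $2'=3$, and take linear costs and standard arrivals. Then \eqref{eq:heavy} reads $c_2\le c_0$ and $c_1\le c_3$. The number of matches on $\{1,2\}$ is a function of $z_1=x_1-x_0$ and $z_2=x_2-x_3$ that vanishes when $z_1\wedge z_2\le0$. By \eqref{eq:T} it has the form $(z_1\wedge z_2-t_{z_1-z_2})^+$. This is \cite[Theorem 1]{JM24}.
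\end{remark}

\begin{corollary}\label{cor:average}
In Theorem \ref{thm:pendant}, let $H$ be an odd cycle and let the cost be linear, with positive coefficients satisfying \eqref{eq:heavy}. Assume that the arrivals are standard and satisfy the stability condition of \cite{MM16}:
\begin{equation}\label{eq:ncond}
\mu(I)<\mu(E(I))\quad\text{for every non-empty independent set }I\subset V.
\end{equation}
Then there is a decision rule of threshold type, with the properties listed in Theorem \ref{thm:pendant}, that minimizes $\limsup_{N}\frac1N\E^\pi_\x\sum_{n<N}c(Y_n)$ over all policies, for all $\x$. The minimum is finite.
\end{corollary}

For instance, the corollary applies to the triangle $\{1,2,3\}$ with a node $0$ attached to $1$, provided that $c_0\ge c_2\vee c_3$.

\begin{remark}
Our counterexample on the banner uses a modulated arrival process. We do not know whether one exists with standard arrivals. This is the reason for the restriction on $G$ in the last sentence of Theorem \ref{thm:main}.
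\end{remark}

\section{Optimality of threshold policies}\label{sec:positive}

We first prove an exchange inequality for an auxiliary control problem, and show that it yields thresholds once ties are broken consistently. We then reduce to that problem the models of Theorem \ref{thm:pendant} and the bundled paths.

\subsection{An exchange inequality}
Let $H=(U,L)$ be a path or a cycle, whose edges we call \emph{links}, and fix $S_0=s$. A \emph{control} is a family of integer random variables $K=(K_\lambda(n))_{\lambda\in L,\,n\ge-1}$ that is non-decreasing in $n$, with $K(-1)=0$, and such that $K(n)$ is a function of $(A_t,S_t)_{1\le t\le n}$. It will count the matches made along each link up to time $n$.

\begin{definition}
A functional $J(K)=\E\sum_{n\ge0}\gamma^nC_n(K)$ is \emph{elementary} if each $C_n$ is a finite sum of terms of the following two kinds:
\begin{enumerate}
\item[(a)] $h\bigl(Z-\sum_{\lambda\ni u}K_\lambda(n)\bigr)$, where $u\in U$ and $h:\Z\to[0,\infty]$ is convex;
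\item[(b)] $a\max_{-1\le t\le n}\bigl(Z_t+K_\lambda(t)-K_\lambda(n)\bigr)$, where $\lambda\in L$, $a\ge0$ and $Z_n=0$.
\end{enumerate}
Here $Z$ and the $Z_t$ are integer random variables that do not depend on $K$.
\end{definition}

For integers $a,b$ let $\psi(a,b)=a+\sgn(b-a)$, where $\sgn0=0$. This is the median of $a-1$, $b$ and $a+1$, so $\psi$ is non-decreasing in both arguments. Moreover
\begin{equation}\label{eq:psi}
\psi(a,b)+\psi(b,a)=a+b,\qquad\psi(a+n,b+n)=\psi(a,b)+n\quad(n\in\Z).
\end{equation}
We apply $\psi$ coordinatewise to vectors and to controls.

\begin{lemma}\label{lem:exchange}
Let $J$ be elementary, and set $Q(k)=\inf\{J(K):K(0)=k\}$ for $k\in\N^L$. Then, for all $k,k'\in\N^L$,
\begin{equation}\label{eq:exchange}
Q(\psi(k,k'))+Q(\psi(k',k))\le Q(k)+Q(k').
\end{equation}
\end{lemma}

\begin{proof}
Let $K,K'$ be controls. As $\psi$ is monotone and $\psi(0,0)=0$, both $\psi(K,K')$ and $\psi(K',K)$ are controls. It suffices to show that every term $C$ of kind (a) or (b) satisfies, on each sample path,
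\[C(\psi(K,K'))+C(\psi(K',K))\le C(K)+C(K').\]
Indeed, summing and taking the infimum over $K$ and $K'$ then gives \eqref{eq:exchange}.

(a) The node $u$ lies on at most two links. Let $a$ and $b$ be the values of $K'(n)-K(n)$ on them, with $b=0$ if there is only one. The function $\sgn$ is non-decreasing and $1$-Lipschitz on $\Z$, so
\[\sigma:=\sgn a+\sgn b=\sgn a-\sgn(-b)\]
lies between $0$ and $a+b$. If $y$ is the argument of $h$ under $K$, the required inequality is
\[h(y-\sigma)+h(y-a-b+\sigma)\le h(y)+h(y-a-b),\]
which holds by convexity.

(b) Let $\alpha=\max_t(Z_t+K_\lambda(t))$ and $\alpha'=\max_t(Z_t+K'_\lambda(t))$. For every $t$,
\[Z_t+\psi(K_\lambda(t),K'_\lambda(t))=\psi(Z_t+K_\lambda(t),Z_t+K'_\lambda(t))\le\psi(\alpha,\alpha'),\]
and likewise with $K$ and $K'$ exchanged. So the two new maxima add up to at most $\alpha+\alpha'$. By \eqref{eq:psi}, the sum of the two subtracted quantities is still $K_\lambda(n)+K'_\lambda(n)$.
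\end{proof}

Fix an order on $L$. The \emph{first minimizer} of a function on $\N^L$ is its lexicographically smallest minimizer.

\begin{lemma}\label{lem:select}
Let $Q,Q':\N^L\to[0,\infty]$ attain finite minima, with first minimizers $k$ and $k'$, and let $Q'$ satisfy \eqref{eq:exchange}. Let $\lambda\in L$ and $p\ge1$ be such that
\[Q'(n+\delta_\lambda)\le Q(n)\ \text{ for all }n\in\N^L,\quad\text{with equality if }n_\lambda\ge p-1.\]
If $k_\lambda\ge p$ or $k'_\lambda\ge p$, then $k'=k+\delta_\lambda$.
\end{lemma}

\begin{proof}
Order the vectors $\Lambda(n)=(Q'(n),n)$ lexicographically. This order is compatible with addition, and $k'$ is the unique minimizer of $\Lambda$. Set $\bar k=k+\delta_\lambda$. Whenever $n_\lambda\ge p$,
\begin{equation}\label{eq:Lambda}
\Lambda(n)=(Q(n-\delta_\lambda),n)\ge(Q(k),\bar k)\ge\Lambda(\bar k).
\end{equation}
If $k'_\lambda\ge p$, taking $n=k'$ gives $k'=\bar k$.

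If $k_\lambda\ge p$, let $n=\psi(\bar k,k')$ and $n'=\psi(k',\bar k)$. Then $n_\lambda\ge\bar k_\lambda-1\ge p$, so $\Lambda(n)\ge\Lambda(\bar k)$ by \eqref{eq:Lambda}. Also $\Lambda(n')\ge\Lambda(k')$. On the other hand, \eqref{eq:psi} and \eqref{eq:exchange} give $\Lambda(n)+\Lambda(n')\le\Lambda(\bar k)+\Lambda(k')$, and the right-hand side is finite. Therefore $n=\bar k$, which means that $k'=\bar k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pendant}}
We merge each node with its pendant neighbor into one signed queue. For $i\in U$ define the convex function
\[h_i(z)=\begin{cases}\varphi_i(z)&\text{if }z\ge0,\\ \varphi_{i'}(-z)&\text{if }z<0\text{ and }i\in U',\\ \infty&\text{if }z<0\text{ and }i\notin U',\end{cases}\]
and let $h(\z)=\sum_ih_i(z_i)$. For $\z\in\Z^U$, the functional
\[J_\z(K)=\E_s\sum_{n\ge0}\gamma^nh\bigl(\z+\z(A_1+\dots+A_n)-BK(n)\bigr)\]
is elementary. Let $Q_\z$ be associated with it as in Lemma \ref{lem:exchange}, and let $w(\z,s)=\inf_kQ_\z(k)$. Conditioning on the finitely many values of $(A_1,S_1)$ gives
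\begin{equation}\label{eq:Qz}
Q_\z(k)=h(\z-Bk)+\gamma\,\E_s\,w(\z-Bk+\z(A_1),S_1).
\end{equation}
Consequently, for $\lambda\in L$,
\begin{equation}\label{eq:shift}
Q_{\z+\lambda}(k+\delta_\lambda)=Q_\z(k)\quad\text{and}\quad w(\z+\lambda,s)\le w(\z,s).
\end{equation}
Under any deterministic policy started from $\x$, the matches on $L$ define a control, for which the argument of $h$ at time $n$ in $J_{\z(\x)}$ is $\z(Y_n)$. As $h(\z(\y))\le c(\y)$ for all $\y$, we get $w(\z(\x),s)\le v(\x,s)<\infty$.

\smallskip\noindent\emph{Step I: the first minimizer exists and is feasible.}
Let $\z=\z(\x)$. Call $k$ \emph{proper} if $(Bk)_i\le z_i^+$ for all $i\in U$. Suppose that $Q_\z(k)<\infty$ and that $k$ is not proper. Then there is a link $\lambda=\{i,j\}$ with $k_\lambda\ge1$ and $(\z-Bk)_i<0$, and necessarily $i\in U'$. Replace $k$ by $k-\delta_\lambda$ in \eqref{eq:Qz}. The term $h_i$ decreases by at least $\varphi_{i'}(1)$. The term $h_j$ increases by at most $\varphi_{i'}(1)$, by \eqref{eq:heavy}. The expectation does not increase, by \eqref{eq:shift}. Hence $Q_\z(k-\delta_\lambda)\le Q_\z(k)$.

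Repeating this operation leads to a proper vector, and there are finitely many of those. So $Q_\z$ attains its minimum, and its first minimizer $k(\z,s)$ is proper.

\smallskip\noindent\emph{Step II: an optimal rule.}
In state $(\x,s)$, make $x_i\wedge x_{i'}$ matches on each edge $\{i,i'\}$, and $k=k(\z(\x),s)$ matches on $L$. This is feasible because $k$ is proper. The remaining buffer $\y$ satisfies $\z(\y)=\z(\x)-Bk$ and $c(\y)=h(\z(\y))$. By \eqref{eq:Qz},
\[w(\z(\x),s)=c(\y)+\gamma\,\E_s\,w(\z(\y+A_1),S_1).\]
Iterating this and using $w\ge0$, we see that the cost of the rule is at most $w(\z(\x),s)\le v(\x,s)$. So the rule is optimal.

\smallskip\noindent\emph{Step III: thresholds.}
On the edges $\{i,i'\}$ the thresholds are zero. For $\lambda\in L$ we have $\z(\x+\lambda)=\z(\x)+\lambda$. By \eqref{eq:shift} and Lemma \ref{lem:exchange}, Lemma \ref{lem:select} applies to $Q_{\z(\x)}$ and $Q_{\z(\x)+\lambda}$ with $p=1$, and it gives \eqref{eq:T}. \qed

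\subsection{Bundled paths}
Within an end bundle the costliest items should leave first, as in the top-down policies of \cite{HZ18}. The terms of kind (b) account for the resulting cost.

\begin{proposition}\label{prop:bundle}
On a bundled path, there is an optimal decision rule of threshold type for every arrival process, every linear cost and every $\gamma\in(0,1)$.
\end{proposition}

\begin{proof}
Let $H$ be the path whose nodes are the bundles. Every edge of $G$ lies over one link of $H$, so an action has a vector of \emph{totals} $k\in\N^L$. A vector $k$ is feasible at $\x$ if and only if it takes from each bundle no more items than the bundle contains.

Order the classes of each bundle by non-increasing cost, breaking ties once and for all. In state $\x$, list the classes of the items of each bundle in that order, with repetitions. For feasible $k$, define the \emph{priority action} $m^\x(k)$ as follows: for $1\le j\le k_\lambda$, the $j$-th match on the link $\lambda$ joins the $j$-th entries of the lists of its two bundles. This is consistent, since an end bundle lies on a single link and the list of any other bundle is constant.

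\smallskip\noindent\emph{Step I: reduction to an elementary functional.}
Consider a deterministic policy started from $\x$, and let $K$ be the control formed by its cumulative totals. Count the initial items as arrivals at time $0$. Let $i_1,\dots,i_b$ be the ordered classes of an end bundle, let $\lambda$ be its link, and set $c_{i_{b+1}}=0$. Let $N_q(n)$ be the number of items of classes $i_1,\dots,i_q$ in $Y_n$, with $N_q(-1)=0$. Let $a_q(t,n)$ be the number of arrivals of these classes at times $t+1,\dots,n$. The cost of the bundle at time $n$ is $\sum_{q=1}^b(c_{i_q}-c_{i_{q+1}})N_q(n)$, and
\[N_q(n)\ge\bigl(N_q(n-1)+a_q(n-1,n)-K_\lambda(n)+K_\lambda(n-1)\bigr)^+,\]
with equality for priority actions. By induction,
\begin{equation}\label{eq:lindley}
N_q(n)\ge\max_{-1\le t\le n}\bigl(a_q(t,n)+K_\lambda(t)-K_\lambda(n)\bigr),
\end{equation}
with equality if only priority actions are used.

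Define an elementary functional $J_\x$ as follows. Its terms of kind (b) are the right-hand sides of \eqref{eq:lindley}, with weights $c_{i_q}-c_{i_{q+1}}$, for both end bundles. Each bundle also has a term of kind (a), in which $Z$ is its total number of arrivals up to time $n$ and $h=\infty$ on the negative integers. On $\N$ we take $h=0$ for an end bundle, and $h(z)=c_iz$ for an interior bundle $\{i\}$.

A policy with control $K$ costs at least $J_\x(K)$. Conversely, if $J_\x(K)<\infty$ then $K$ can be implemented by priority actions, at cost exactly $J_\x(K)$. Hence the function $Q_\x$ of Lemma \ref{lem:exchange} is infinite at infeasible $k$, and otherwise
\begin{equation}\label{eq:Qx}
Q_\x(k)=f(\x-Bm^\x(k))=\min\{f(\x-Bm):m\in\mathbf M_\x\text{ has totals }k\}.
\end{equation}
If $k(\x)$ is the first minimizer of $Q_\x$, the rule $m(\x)=m^\x(k(\x))$ is therefore optimal.

\smallskip\noindent\emph{Step II: thresholds.}
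Let $\ell=\{i,j\}$ lie over $\lambda$, and assume that $m_\ell(\x)+m_\ell(\x+\ell)\ge1$. Applying \eqref{eq:Qx} at $\x+\ell$ to the action $m^\x(k)+\delta_\ell$ gives $Q_{\x+\ell}(k+\delta_\lambda)\le Q_\x(k)$ for all $k$.

Let $\alpha_i$ be the number of items of $\x$ whose classes precede $i$ in its bundle. Define $\alpha_j$ in the same way, and set $p=1+\alpha_i\vee\alpha_j$. These numbers are the same for $\x+\ell$. In either state, a priority action that uses $\ell$ does so for the first time at the $p$-th match on $\lambda$. Our assumption thus has two consequences. First, $k_\lambda(\x)\ge p$ or $k_\lambda(\x+\ell)\ge p$. Second, the $p$-th entries of the two lists of $\x+\ell$ are $i$ and $j$, and deleting them produces the lists of $\x$.

Now $k$ is feasible at $\x$ if and only if $k+\delta_\lambda$ is feasible at $\x+\ell$. For such $k$ with $k_\lambda\ge p-1$, the second consequence gives
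\[m^{\x+\ell}(k+\delta_\lambda)=m^\x(k)+\delta_\ell,\quad\text{and so}\quad Q_{\x+\ell}(k+\delta_\lambda)=Q_\x(k).\]
Lemma \ref{lem:select} yields $k(\x+\ell)=k(\x)+\delta_\lambda$. In particular $k_\lambda(\x)\ge p-1$, so $m(\x+\ell)=m(\x)+\delta_\ell$. This proves \eqref{eq:T}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:negative}

All costs in this section are linear. We construct three counterexamples, and then show that one of them applies to every graph not listed in (i).

We will use that $v$ and $f$ are pointwise continuous in $(P,c,\gamma)$, for $\gamma\in[0,1)$ and kernels supported in a fixed finite set, and that they are $O(1+|\x|)$ locally uniformly in these parameters. Indeed, the finite-horizon values are continuous, and the discounted cost at time $n$ is $O(\gamma^n(|\x|+n))$ under every policy.

\begin{definition}
A model is \emph{obstructed} if there is a state $(\x,s)$ at which every optimal action uses some edge $\ell$ such that $v(\x+\ell,s)<v(\x,s)$.
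\end{definition}

\begin{lemma}\label{lem:obs}
An obstructed model has no optimal decision rule that is persistent. If an induced subgraph of $G$ carries an obstructed model, then so does $G$. If that model has i.i.d.\ single arrivals, the model on $G$ can be chosen with standard arrivals.
\end{lemma}

\begin{proof}
An action that uses $\ell$ at $\x+\ell$ leaves a buffer that can also be reached from $\x$. Its value is thus at least $v(\x,s)$, and it is not optimal when $v(\x+\ell,s)<v(\x,s)$. This proves the first claim. For the second, give no arrivals to the other classes. For the third, note that being obstructed is an open condition: under a small perturbation the set of optimal actions at $(\x,s)$ can only shrink, and finitely many strict inequalities are preserved. So $\mu$ can be given full support.
\end{proof}

\subsection{Non-bipartite graphs}

\begin{proposition}\label{prop:odd}
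Let $G$ be non-bipartite and not a cycle. There is a linear cost such that, for any standard arrivals, the model is obstructed for all small enough $\gamma$.
\end{proposition}

\begin{proof}
A shortest odd cycle $C$ has no chord. Since $G$ is connected and is not a cycle, some node $p\notin C$ has a neighbor in $C$. Set $c_p=0$ and $c_i=1$ for $i\ne p$. As $\gamma\to0$ we have $f\to c$ and $v\to\T c$, so
\[\frac{f(\mathbf 0)-f(2\e_p)}{\gamma}=\sum_i\mu(i)\bigl(v(\e_i)-v(2\e_p+\e_i)\bigr)\longrightarrow\mu(E(\{p\}))>0.\]
Let $\x=\e_p+\sum_{i\in C}\e_i$. This buffer can be emptied, by matching $p$ with a neighbor in $C$ and the other items along $C$. Any non-empty buffer reachable from $\x$ has an even number of items, hence costs at least $1$. So for small $\gamma$ every optimal action at $\x$ empties the buffer, and in particular uses an edge $\ell=\{p,j\}$ with $j\in C$.

In $\x+\ell$ there are two $j$-items. Match them with the two neighbors of $j$ on $C$, and match the remaining items of $C$ along the cycle. This leaves $2\e_p$, whence $v(\x+\ell)\le f(2\e_p)<f(\mathbf 0)=v(\x)$.
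\end{proof}

\subsection{The `E-graph'}
This is the tree with edges $\{0,1\}$, $\{0,2\}$, $\{0,3\}$, $\{2,4\}$ and $\{3,5\}$. In the example below, a single $0$-item protects against a shortage of either $4$-items or $5$-items. As a result, sparing one item of each of these two classes is worth more than twice as much as sparing only one.

\begin{proposition}\label{prop:E}
The `E-graph' carries an obstructed model with i.i.d.\ single arrivals.
\end{proposition}

\begin{proof}
Let $\varepsilon=1/10$, $r=\varepsilon/(1-\varepsilon)=1/9$ and $\kappa=1/(1-2\varepsilon)=5/4$. For parameters $\eta\in[0,1/10]$ and $\theta\in[0,1]$, take
\[\gamma=2\varepsilon+\eta,\qquad\gamma\mu=(\eta,0,\varepsilon,\varepsilon,0,0),\qquad(c_0,\dots,c_5)=(\tfrac1{16},\theta,1,1,0,0).\]

\smallskip\noindent\emph{Step I: states with no $0$-item.}
A system that lacks one item can imitate the system that has it, skipping the match that involves this item. It then holds at most one additional item, so $v(\x)\le v(\x+\e_i)+1/(1-\gamma)$. If $\y\ge\ell$ for an edge $\ell$ containing $2$ or $3$, it follows that
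\[f(\y)-f(\y-\ell)\ge1-\frac{2\gamma}{1-\gamma}>0 .\]
Therefore:
\begin{equation}\label{eq:urgent}
\text{no optimal action leaves a $2$- or $3$-item together with a compatible item.}
\end{equation}
For $i,j\in\Z$ and $n\in\N$ let
\[\y(i,j,n)=n\e_1+i^+\e_4+i^-\e_2+j^+\e_5+j^-\e_3 .\]
No match is possible in this state. Let $F(i,j,n)$ be the common value of $f$ and $v$ there. By \eqref{eq:bellman} and \eqref{eq:urgent},
\[F(i,j,n)=\theta n+i^-+j^-+\varepsilon F(i-1,j,n)+\varepsilon F(i,j-1,n)+\eta\,v(\y(i,j,n)+\e_0).\]
Iterating, with $\omega_{ab}=\binom{a+b}{a}\varepsilon^{a+b}$, we obtain
\begin{equation}\label{eq:F}
F(i,j,n)=\kappa\theta n+g(i)+g(j)+\eta\sum_{a,b\ge0}\omega_{ab}\,v(\y(i-a,j-b,n)+\e_0),
\end{equation}
where $g(i)=\sum_{a,b}\omega_{ab}(i-a)^-$. Since $\sum_b\omega_{ab}=r^a/(1-\varepsilon)$, we have $g(i-1)-g(i)=\kappa r^{i^+}$.

\smallskip\noindent\emph{Step II: the value of one $0$-item.}
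In this step $\eta=0$ and $\theta=r^2$. For $n\ge1$ define $\beta$ and $\hat\beta$ by
\begin{align*}
v(\y(i,j,n)+\e_0)&=F(i,j,n)-\kappa\beta(i,j),\\
f(\y(i,j,n)+\e_0)&=F(i,j,n)-\kappa\hat\beta(i,j).
\end{align*}
Compared with $F(i,j,n)$, matching the $0$-item saves $\kappa r^2$ if its partner is a $1$-item, and $\kappa$ if its partner is a waiting $2$- or $3$-item. By \eqref{eq:urgent}, $\beta(i,j)=1$ when $i\wedge j<0$. For $i,j\ge0$ we have $\beta(i,j)=r^2\vee\hat\beta(i,j)$, and
\begin{equation}\label{eq:beta}
\hat\beta(i,j)=-\tfrac1{20}+\varepsilon\bigl(\beta(i-1,j)\vee r^i\bigr)+\varepsilon\bigl(\beta(i,j-1)\vee r^j\bigr).
\end{equation}
To see \eqref{eq:beta}, note that $c_0/\kappa=1/20$. If $i\ge1$, an arriving $2$-item is matched either with a $4$-item or with the $0$-item. Compared with $F(i-1,j,n)$, this saves $\kappa\beta(i-1,j)$ or $\kappa r^i$ respectively. If $i=0$ the saving is $\kappa\beta(-1,j)=\kappa$. Arrivals of class $3$ are symmetric.

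By induction on $i+j$, the recursion shows that $\beta$ is symmetric and does not depend on $n\ge1$. It gives
\[\beta(0,0)=0.15,\qquad\beta(0,1)=0.065,\qquad\beta(0,2)=0.0565,\]
and then, for $i,j\in\{1,2\}$, it gives $\hat\beta(i,j)\le-\frac1{20}+\frac{2\varepsilon}9<0$ and $\beta(i,j)=r^2$.

Let $D(i,j)=\beta(i,j)+\beta(i+1,j+1)-\beta(i,j+1)-\beta(i+1,j)$. It is symmetric and vanishes when $i\wedge j\le-2$. Its other values for $i,j\le1$ are listed below. The last row is the weight $\omega_{1-i,1-j}$, doubled when $i\neq j$.
\[\begin{array}{c|cccccc}
(i,j)&(1,1)&(0,1)&(-1,1)&(0,0)&(-1,0)&(-1,-1)\\\hline
D(i,j)&0&0.0085&-0.0085&0.02+r^2&-0.085&-0.85\\
\text{weight}&1&0.2&0.02&0.02&0.006&0.0006
\end{array}\]
Hence
\[\Sigma:=\sum_{a,b\ge0}\omega_{ab}D(1-a,1-b)=0.00051+0.02\,(0.02+r^2)>0 .\]

\smallskip\noindent\emph{Step III: choice of the parameters.}
Let
\[\Delta=F(1,1,1)+F(2,2,3)-F(1,2,2)-F(2,1,2).\]
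This combination, and its translates in $(i,j)$, annihilate the function $\kappa\theta n+g(i)+g(j)$. So \eqref{eq:F}, Step II and dominated convergence give
\[\Delta/\eta\longrightarrow-\kappa\Sigma<0\qquad\text{as }\eta\downarrow0\text{ and }\theta\to r^2 .\]
By \eqref{eq:F} again, $F(2,2,3)-F(1,1,1)=2\kappa(\theta-r^2)+O(\eta)$, uniformly in $\theta$. For small $\eta>0$, the intermediate value theorem provides $\theta=r^2+O(\eta)$ for which this difference equals $-\eta^2$. By symmetry, we then have
\[F(1,2,2)=F(2,1,2)=F(1,1,1)-(\Delta+\eta^2)/2 .\]
Furthermore, $f(\y(1,1,2)+\e_0)-F(1,1,1)$ tends to $\kappa(r^2-\hat\beta(1,1))>0$. So for small $\eta>0$,
\begin{equation}\label{eq:order}
F(2,2,3)<F(1,1,1)<\min\bigl\{F(1,2,2),\,F(2,1,2),\,f(\y(1,1,2)+\e_0)\bigr\}.
\end{equation}

Let $\x=(1,2,1,1,2,2)$ and $\ell=\{0,1\}$. By \eqref{eq:urgent}, an optimal action at $\x$ matches both the $2$-item and the $3$-item. It therefore leaves one of
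\[\y(1,1,1),\qquad\y(1,2,2),\qquad\y(2,1,2),\qquad\y(1,1,2)+\e_0 .\]
By \eqref{eq:order} it leaves the first one, and so it uses $\ell$. At $\x+\ell$, matching $\{0,2\}$ and $\{0,3\}$ leaves $\y(2,2,3)$. Thus $v(\x+\ell)\le F(2,2,3)<F(1,1,1)=v(\x)$.
\end{proof}

\subsection{The banner}
This is the path $0-1-2-3$ together with a node $4$ adjacent to $1$ and $3$.

\begin{proposition}\label{prop:banner}
The banner carries an obstructed model with three environment states.
\end{proposition}

\begin{proof}
Take $\gamma=9/10$, $(c_0,\dots,c_4)=(1,2,2,1,4)$ and $\mathcal S=\{s_0,s_1,s_2\}$. The next arrival and environment are:
\begin{itemize}
\item from $s_0$: $(\e_4,s_2)$, $(\e_0+\e_3,s_2)$ or $(\mathbf 0,s_1)$, with probabilities $\frac2{15}$, $\frac15$ and $\frac23$;
\item from $s_1$: $(\mathbf 0,s_1)$ or $(\e_4,s_2)$, with probabilities $\frac89$ and $\frac19$;
\item from $s_2$: always $(\mathbf 0,s_2)$.
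\end{itemize}
Let $W=\T c$, $W_1=W(\cdot+\e_4)$, $W_2=W(\cdot+\e_0+\e_3)$ and $\Gamma=\T(c+W_1)$. There are no arrivals from $s_2$, so $v(\cdot,s_2)=10W$. Next, $v(\cdot,s_1)$ solves $u=\T(c+W_1+0.8u)$. This equation has a unique solution, as it is a contraction on the finite set of buffers reachable by matches from any given one. The solution is $5\Gamma$. Indeed, if $\y$ is reachable from $\x$, both $(c+W_1)(\y)$ and $\Gamma(\y)$ are at least $\Gamma(\x)$, and both are equal to it when $\y$ attains the minimum defining $\Gamma(\x)$. It follows that
\[f(\cdot,s_0)=c+1.2\,W_1+1.8\,W_2+3\,\Gamma .\]
Writing a buffer as the list of its items, we find:
\[\begin{array}{c|ccccc|c}
\y&0123&01&23&03&\emptyset&12\\\hline
c&6&3&3&2&0&4\\
W_1&1&1&2&1&4&2\\
W_2&2&2&2&4&2&0\\
\Gamma&3&4&4&3&4&4\\\hline
f(\y,s_0)&19.8&19.8&21&19.4&20.4&18.4
\end{array}\]
The first five columns are the buffers reachable from $\x=0123$. So the only optimal action at $(\x,s_0)$ is one match on $\ell=\{1,2\}$, and $v(\x,s_0)=19.4$. At $\x+\ell$, matching $\{0,1\}$ and $\{2,3\}$ leaves $12$, whence $v(\x+\ell,s_0)\le18.4$.
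\end{proof}

\subsection{Concluding the proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:graph}
Let $G$ be connected and bipartite, and neither a cycle nor a bundled path. If $G$ has a $4$-cycle, it contains an induced banner. Otherwise it contains an induced `E-graph'.
\end{lemma}

\begin{proof}
Suppose that $G$ has a $4$-cycle. Extend it to a maximal complete bipartite subgraph, with sides $V_1$ and $V_2$. As $G$ is connected and not complete bipartite, some node $w\notin V_1\cup V_2$ has a neighbor $u$ in, say, $V_1$. By maximality, $w$ is not adjacent to some $u'\in V_1$. Then $w$, $u$, $u'$ and any two nodes of $V_2$ induce a banner.

Suppose now that $G$ has no $4$-cycle. Assume first that some node $o$ has three distinct neighbors $p,a,b$, where $a$ and $b$ are not leaves. Choose neighbors $a'\ne o$ of $a$ and $b'\ne o$ of $b$. As there is no $4$-cycle, the only neighbor of $a'$ among $p,a,b$ is $a$, and that of $b'$ is $b$. Since $G$ is bipartite, these six nodes induce an `E-graph'.

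If there is no such node $o$, delete all leaves of $G$. What remains is empty, or is connected with maximum degree at most $2$, and its nodes of degree $2$ carry no leaf in $G$. If it is a cycle, then $G$ is that cycle. If it is a path with at least two nodes, then $G$ is obtained by attaching leaves to both of its ends. If it has at most one node, then $G$ is a star. In each case $G$ is a cycle or a bundled path, which was excluded.
\end{proof}

The implication (i)$\Rightarrow$(ii) is Theorem \ref{thm:pendant} with $U'=\emptyset$ for cycles, and Proposition \ref{prop:bundle} for bundled paths. The implication (ii)$\Rightarrow$(iii) follows from \eqref{eq:T}. Both hold in particular for standard arrivals.

Assume that (i) fails. If $G$ is non-bipartite, Proposition \ref{prop:odd} gives an obstructed model with standard arrivals. If $G$ is bipartite with no $4$-cycle, Lemma \ref{lem:graph}, Proposition \ref{prop:E} and Lemma \ref{lem:obs} give one as well. In the remaining case, Lemma \ref{lem:graph}, Proposition \ref{prop:banner} and Lemma \ref{lem:obs} give an obstructed model with modulated arrivals. By Lemma \ref{lem:obs}, (iii) fails in all three cases, and it fails for standard arrivals in the first two. \qed

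\section{Proof of Corollary \ref{cor:average}}\label{sec:average}

We use the vanishing discount method (see e.g.\ \cite{Sen89}), together with the quadratic Lyapunov function for the `Match the Longest' policy, which stabilizes the model by \cite{MM16}. The value functions are now denoted by $v_\gamma$ and $f_\gamma$.

\smallskip\noindent\emph{Step I: drift.}
Under `Match the Longest', an incoming item is matched with an item of a longest non-empty compatible queue, if there is one. If $Y_n=\y$ has independent support, then so does $Y_{n+1}$, and an arrival of class $i$ changes $\|\y\|_2^2$ by $1+2(y_i-\max_{j\in E(\{i\})}y_j)$. With $I_q=\{i:y_i\ge q\}$, the mean change is
\begin{equation}\label{eq:drift}
1-2\sum_{q=1}^{\max_iy_i}\bigl(\mu(E(I_q))-\mu(I_q)\bigr)\le1-\rho\,c(\y)
\end{equation}
for some constant $\rho>0$, by \eqref{eq:ncond}. Starting from the empty buffer, we get $\E\sum_{n<N}c(Y_n)\le N/\rho$ for all $N$. Summation by parts gives $(1-\gamma)v_\gamma(\mathbf 0)\le1/\rho$.

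\smallskip\noindent\emph{Step II: relative values.}
We claim that for all $\x,\y'\in\N^V$ there is a constant $C(\x,\y')<\infty$ such that
\begin{equation}\label{eq:reach}
v_\gamma(\x)\le C(\x,\y')+f_\gamma(\y')\qquad\text{for all }\gamma\in(0,1).
\end{equation}
It is enough to bring $Y_n$ to $\y'$ almost surely, at a finite expected undiscounted cost. First match items until the support is independent. Then run `Match the Longest' until $c(Y_n)\le2/\rho$. Before that time the drift \eqref{eq:drift} is at most $-\rho c(Y_n)/2\le-1$, so this phase has finite expected duration and cost. It ends in a finite set of buffers. From such a buffer $\y$, attempt the following: in the next $|\y|$ steps receive and match one partner for each item, and in the following $|\y'|$ steps receive and keep the items of $\y'$. At the first arrival that does not fit this plan, start the whole procedure again. The success probabilities of the attempts are bounded away from $0$, and the buffers met during an attempt range over a finite set. This proves \eqref{eq:reach}.

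Let $\nu_\gamma=\inf f_\gamma$. Then $v_\gamma\ge\nu_\gamma$, and so $f_\gamma\ge c+\gamma\nu_\gamma$. As the $c_i$ are positive, $f_\gamma$ attains its infimum, at a buffer $\y_\gamma$ such that
\[c(\y_\gamma)\le(1-\gamma)\nu_\gamma\le(1-\gamma)v_\gamma(\mathbf 0)\le1/\rho .\]
Thus the $\y_\gamma$ lie in a fixed finite set. By \eqref{eq:reach}, $u_\gamma(\x):=v_\gamma(\x)-\nu_\gamma\ge0$ is bounded in $\gamma$ for each $\x$.

\smallskip\noindent\emph{Step III: passing to the limit.}
Let $m^\gamma$ be the rule of Theorem \ref{thm:pendant}. By a diagonal argument, there is a sequence $\gamma\uparrow1$ along which $(1-\gamma)\nu_\gamma\to\bar g\le1/\rho$, while $u_\gamma\to u\ge0$ and $m^\gamma\to m$ pointwise. Property \eqref{eq:T} and the other properties listed in Theorem \ref{thm:pendant} pass to the limit. With $\y=\x-Bm(\x)$, equation \eqref{eq:bellman} becomes
\[\bar g+u(\x)=c(\y)+\E\,u(\y+A_1).\]
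Hence $\E_\x\sum_{n<N}c(Y_n)\le N\bar g+u(\x)$ under $m$, and the average cost of $m$ is at most $\bar g$. For any policy, the upper limit of the Ces\`aro means of the non-negative sequence $\E\,c(Y_n)$ is at least that of its Abel means. So its average cost is at least $\limsup_{\gamma\uparrow1}(1-\gamma)v_\gamma(\x)\ge\bar g$. \qed

\end{document}
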